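# Approximating the Minimum-Width Annulus in High Dimensions for Sets That Are More Round Than Flat

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study polynomial-time approximation of the minimum-width annulus of a point set when the dimension is part of the input. Call a set $\kappa$-*round* if its thinnest enclosing annulus is at most $\kappa$ times as wide as its thinnest enclosing slab. For $\kappa<1/2$, an inequality of Chan gives the approximation factor $1/(1-2\kappa)$ on such sets. We improve this to $1/\sqrt{1-4\kappa^2}$. Assuming $\mathrm{NP}\ne\mathrm{RP}$, we show that the new factor is the best possible constant for every fixed $0<\kappa<1/2$, and that no constant factor is possible for $\kappa\ge1/2$. Under the same assumption, our construction shows that the trivial factor 2 for locating the center of the smallest ball around a polytope, given by inequalities, cannot be improved.

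**Keywords:** minimum-width annulus, roundness, width, hardness of approximation, Chebyshev center

## 1 Introduction

This paper asks how much it helps, in fitting a sphere to a point set, to know that a sphere fits better than a hyperplane. Let $P$ be a set of $n$ rational points in $\mathbb R^d$, not all on one hyperplane. We compare three quantities:

**Annulus width** $w^*$: the infimum of $z-y$ over all annuli $\{p : y\le\|p-x\|\le z\}$, with $0\le y\le z$, that enclose $P$;

**Slab width** $w_S$: the least distance between two parallel hyperplanes that enclose $P$;

**Width of the minimum-area annulus** $w_A$: the value of $z-y$ for an enclosing annulus that minimizes $z^2-y^2$.

The first two are the measures of roundness and flatness used in metrology. The third is a common substitute for the first, since one linear program computes it.

A slab is a limit of annuli, so $w^*\le w_S$. We say that $P$ is $\kappa$-*round* if $w^*\le\kappa w_S$. Every set is 1-round, while a reasonable sample from a good sphere is $\kappa$-round for a small $\kappa$. The definition is suggested by the appendix of Chan's paper [7], which proves in every dimension that

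$$\frac1{w^*}\ \le\ \frac1{w_A}+\frac2{w_S}. \tag{1}$$

So for $\kappa<1/2$, the minimum-area annulus approximates $w^*$ on $\kappa$-round sets within the factor $1/(1-2\kappa)$, whatever $n$ and $d$ are.

Two features of this factor call for an explanation. Its error is of first order in $\kappa$, and it becomes infinite at $\kappa=1/2$. We show that a better algorithm removes the first feature, whereas the second belongs to the problem itself unless $\mathrm{NP}=\mathrm{RP}$. Throughout, $d$ is part of the input, and running times are measured in the bit length of $P$.

**Known Results in Fixed Dimensions.** For constant $d$, a $(1+\varepsilon)$-factor approximation can be found in time linear in $n$. Chan [7] proved this after work of Agarwal *et al.* [1], and core-sets give further schemes [2, 8]. Their running times are exponential in $d$.

Almost round sets have been studied mostly in the plane. There the problem can be solved exactly in linear or near-linear time under additional hypotheses on the sample [10, 11, 14]. Devillers and Preparata [9] related $w_A$ to $w^*$ under a hypothesis that excludes large empty sectors. Inequality (1) needs no such hypothesis.

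**Known Results in High Dimensions.** Semidefinite programming approximates $w_S$ within $O(\sqrt{\log n})$ [17, 20], and by (1) the same bound follows for $w^*$. No constant factor is possible for $w_S$ unless $\mathrm P=\mathrm{NP}$ [6]; see [20] for stronger bounds under stronger assumptions. High-dimensional annuli have also been considered in the streaming model [12, 21], with factors that grow with $d$. For $\kappa$-round sets, we know of no earlier dimension-free improvement on (1), and of no earlier lower bound.

**New Results.** We obtain the following:

1. a deterministic polynomial-time algorithm that finds an enclosing annulus whose width $w_C$ is zero if $w^*=0$ and otherwise satisfies
$$\frac1{w^{*2}}\ \le\ \frac1{w_C^2}+\frac4{w_S^2}, \tag{2}$$
which gives the factor $1/\sqrt{1-4\kappa^2}$ on $\kappa$-round sets for $\kappa<1/2$ (Theorem 2.3);

2. a proof that, unless $\mathrm{NP}=\mathrm{RP}$, no smaller constant factor is achievable in polynomial time for any fixed $0<\kappa<1/2$, and no constant factor at all for $\kappa\ge1/2$ (Theorem 4.2);

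3. a proof that, unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a $(2-\varepsilon)$-approximate Chebyshev center of a polytope given by inequalities, for any fixed $\varepsilon>0$ (Theorem 4.3).

Table 1 summarizes the first two results. The algorithm needs to know neither $\kappa$ nor $w_S$. In Chan's numerical example, $w_A=0.01$ and $w_S=1$, it lowers the guaranteed relative error from 2% to 0.02%.

| range | previous factor | new factor | impossible unless NP = RP |
|---|---|---|---|
| $\kappa\to0$ | $1+2\kappa+O(\kappa^2)$ | $1+2\kappa^2+O(\kappa^4)$ | any smaller constant |
| $0<\kappa<1/2$ | $1/(1-2\kappa)$ | $1/\sqrt{1-4\kappa^2}$ | any smaller constant |
| $1/2\le\kappa\le1$ | $O(\sqrt{\log n})$ | – | any constant |

Table 1: Polynomial-time approximation of $w^*$ on $\kappa$-round sets in unbounded dimension.

**Techniques.** The algorithm measures squared radii relative to a point that we call an *anchor*. This makes the problem quasiconvex, at the cost of shrinking both squared radii by the squared distance from the anchor to the center. The minimum-area center is almost a good enough anchor. A short step from it, toward or away from one of the input points, closes the gap.

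A matching lower bound requires a hard instance whose slab width is known accurately, although slab width is itself hard to approximate. We construct a polytope that is thin if a given circuit is unsatisfiable and has a *one-sided* spike if the circuit has a unique solution. Using a quadratic objective to test whether a fractional proof is integral goes back to Bellare and Rogaway [5] and Feige and Lovász [13], and underlies the hardness of width [6, 20]. To make the spike one-sided, we apply the PCP theorem recursively, so that each proof certifies the bits read from the preceding proofs.

## 2 Approximation Algorithms

We write $(x,y,z)$ for the annulus with center $x$ and radii $y\le z$, and call $z^2-y^2$ its *area*. The enclosure constraints and the area are linear in $x$, $y^2-\|x\|^2$, and $z^2-\|x\|^2$. A linear program (LP) therefore finds a minimum-area annulus $(x_A,y_A,z_A)$, with $x_A$, $y_A^2$, and $z_A^2$ rational. Let $A_0$ be its area. If $A_0=0$, we return this annulus, so assume $A_0>0$.

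The following observation is a step in Chan's proof of (1).

**Lemma 2.1** *Every enclosing annulus $(x,y,z)$ satisfies $\|x-x_A\|\le(z^2-y^2)/w_S$.*

**Proof:** The function $p\mapsto\|p-x_A\|^2-\|p-x\|^2$ is affine, with gradient $2(x-x_A)$. Over $P$ it varies by at least $2\|x-x_A\|w_S$ and by at most $A_0+(z^2-y^2)\le2(z^2-y^2)$. $\square$

Given an anchor $c\in\mathbb R^d$, consider the following *anchored program*:

$$\begin{array}{ll}\text{minimize}&\sqrt\beta-\sqrt\alpha\\ \text{subject to}&\alpha\ \le\ \|p-\xi\|^2-\|c-\xi\|^2\ \le\ \beta\quad(\forall p\in P)\\ &\xi\in\mathbb R^d,\ \alpha\ge0,\ \beta\in\mathbb R.\end{array} \tag{3}$$

Let $W(c)$ be its optimal value. The constraints are linear. The objective is at most $\omega$ exactly when $\beta\le\alpha+2\omega\sqrt\alpha+\omega^2$, which is a convex condition. Appendix A shows that for rational $c$ an exact optimal solution can be found in polynomial time.

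**Lemma 2.2** *(a) Every feasible solution of (3) yields an enclosing annulus with center $\xi$, area $\beta-\alpha$, and width at most $\sqrt\beta-\sqrt\alpha$.*

*(b) If $(x,y,z)$ encloses $P$ and $\|x-c\|^2\le t\le y^2$, then $W(c)\le\sqrt{z^2-t}-\sqrt{y^2-t}$. In particular, $W(x_A)\le w_A$.*

**Proof:** Both parts use the fact that $\sqrt{s+A}-\sqrt s$ is nonincreasing in $s$ for $A\ge0$. For (a), take the squared radii $\alpha+\|c-\xi\|^2$ and $\beta+\|c-\xi\|^2$. For (b), take the feasible solution $\xi=x$, $\alpha=y^2-\|x-c\|^2$, $\beta=z^2-\|x-c\|^2$. $\square$

**Algorithm 1 (LP + One Anchor).** We first try the single anchor $x_A$. Take an enclosing annulus $(x,y,z)$ of width $w=sw_S$ with $0<s<1/4$, and put $\Delta=(z^2-y^2)/w_S=s(2y+w)$.

Since $w_S\le2z=2(y+w)$, we have $w\le2sy/(1-2s)$. Hence $\Delta/y\le2s(1-s)/(1-2s)<1$. The two lemmas give

$$W(x_A)\ \le\ \frac{z^2-y^2}{\sqrt{z^2-\Delta^2}+\sqrt{y^2-\Delta^2}}\ \le\ \frac{w}{\sqrt{1-\Delta^2/y^2}}.$$

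So for $\kappa<1/4$, two programs already achieve the factor $1+2\kappa^2+O(\kappa^3)$ on $\kappa$-round sets.

**Algorithm 2 (LP + $2n+1$ Anchors).** To reach (2), put $\tau=A_0/(2z_A^2)$ and solve (3) for each of the rational anchors

$$x_A\qquad\text{and}\qquad x_A\pm\tau(p-x_A)\quad(p\in P).$$

Return the thinnest of the annuli supplied by Lemma 2.2(a), and let $w_C$ be its width.

**Theorem 2.3** *Algorithm 2 runs in polynomial time, and $w_C\le w_A$. If $w^*=0$, then $w_C=0$; otherwise (2) holds. In particular, if $P$ is $\kappa$-round with $\kappa<1/2$, then $w_C\le w^*/\sqrt{1-4\kappa^2}$.*

**Proof:** The first sentence follows from Lemmas A.1 and 2.2. If $w^*\ge w_S/2$, then (2) is trivial. Otherwise, take any enclosing annulus $(x,y,z)$ whose width $w$ satisfies $0<w<w_S/2$, and define $\omega>0$ by

$$\frac1{\omega^2}=\frac1{w^2}-\frac4{w_S^2}. \tag{4}$$

It suffices to prove $w_C\le\omega$, since we can then let $w$ tend to $w^*$. We may assume $w_A>\omega$. Put

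$$A=z^2-y^2,\qquad \Delta=\frac A{w_S},\qquad g=\frac{\omega^2-w^2}4=\frac{\omega^2w^2}{w_S^2},$$

where the last equality is (4).

We have $A\ge A_0\ge w_Az_A\ge\omega z_A$. Also $z_A\ge w_A>\omega$ and $z_A\ge w_S/2$. Thus $A\ge\omega^2$ and $A\ge\omega w_S/2$, and by (4),

$$\frac{\Delta^2}g\ =\ \frac{A^2}{\omega^2w^2}\ =\ \frac{A^2}{\omega^4}+\frac{4A^2}{\omega^2w_S^2}\ \ge\ 2. \tag{5}$$

Let $t=\Delta^2-g$. Substituting $y=(A/w-w)/2$ and $z=(A/w+w)/2$ and using (4), we get

$$y^2-t=\left(\frac{A/\omega-\omega}2\right)^2,\qquad z^2-t=\left(\frac{A/\omega+\omega}2\right)^2.$$

So $t\le y^2$, and since $A\ge\omega^2$, we have $\sqrt{z^2-t}-\sqrt{y^2-t}=\omega$. By Lemma 2.2, it remains to find an anchor $c$ with $\|x-c\|^2\le t$.

Translate so that $x_A=0$, and let $\delta=\|x\|$. Lemma 2.1 gives $\delta\le\Delta$.

*Case 1: $\delta\le\Delta/2$.* By (5), $\delta^2\le\Delta^2/2\le t$, so $c=x_A$ works.

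*Case 2: $\delta>\Delta/2$.* The function $x\cdot p$ varies by at least $\delta w_S$ over $P$, so some $p\in P$ has $|x\cdot p|\ge\delta w_S/2$. Take the anchor $c=\pm\tau p$ for which $x\cdot c>0$, and let $\rho=\tau z_A=A_0/(2z_A)$. Then

$$\|c\|\le\rho,\qquad 2x\cdot c\ \ge\ \tau\delta w_S\ =\ \frac{\tau A\delta}\Delta\ \ge\ \frac{\tau A_0\delta}\Delta\ =\ \frac{2\rho^2\delta}\Delta.$$

Moreover, $\rho^2\ge w_A^2/4\ge\omega^2/4\ge g$. Since $2\delta/\Delta-1>0$, it follows that

$$\begin{aligned}\|x-c\|^2\ &\le\ \delta^2-\rho^2\left(\frac{2\delta}\Delta-1\right)\ \le\ \delta^2-g\left(\frac{2\delta}\Delta-1\right)\\ &=\ t-(\Delta-\delta)\left(\Delta+\delta-\frac{2g}\Delta\right).\end{aligned}$$

Both factors in the last product are nonnegative, the second by (5). $\square$

Chan deduced from (1) that $\min\{w_A,w_S\}\le3w^*$. In the same way, (2) gives:

**Corollary 2.4** $\min\{w_C,w_S\}\le\sqrt5\,w^*$. $\square$

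## 3 A Polytope with a Hidden Spike

We use two results from complexity theory.

*The PCP theorem* [3, 4]. There are a constant $0<\gamma<1$ and a polynomial-time map from Boolean circuits $C$ to formulas $\varphi_C$ in conjunctive normal form, with three literals per clause, having two properties. If $C$ is unsatisfiable, every assignment violates at least a $\gamma$ fraction of the clauses. If $C(\sigma)=1$, a satisfying assignment of $\varphi_C$ can be computed from $C$ and $\sigma$ in deterministic polynomial time. (The second property is a standard feature of the proof; see [18] for an explicit, stronger statement.)

*The Valiant–Vazirani theorem* [19]. If a polynomial-time algorithm, possibly randomized with bounded error, distinguishes unsatisfiable circuits from circuits with exactly one satisfying assignment, then $\mathrm{NP}=\mathrm{RP}$.

We first restate the PCP theorem in terms of linear equations.

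**Lemma 3.1** *There is a constant $0<\theta\le1/2$ for which the following holds. From a circuit $C$ we can compute in polynomial time a perfect square $N$, a rational system $Bv=b$ in $N$ unknowns, and a circuit $\pi$ with the same inputs as $C$ and $N$ output bits, such that*

*(a) the system has a solution in $[0,1]^N$;*

*(b) if $C(\sigma)=1$, then $\pi(\sigma)$ is a solution;*

*(c) if $C$ is unsatisfiable, every real solution has $\frac1N\sum_i|v_i(1-v_i)|\ge\theta$.*

**Proof:** Give each clause of $\varphi_C$ five unknowns, one for each literal occurrence and two slacks, and require their sum to be 3. Require also that occurrences of the same literal be equal, and that occurrences of opposite literals sum to 1.

For (a), set the literals to $1/2$ and the slacks to $3/4$. For (b), let $\pi$ compute the satisfying assignment of $\varphi_C$ and fill in the slacks.

For (c), a real solution gives each variable of $\varphi_C$ a real value. Round it to a nearest element of $\{0,1\}$. If all five unknowns of a clause are at distance less than $1/5$ from $\{0,1\}$, their rounded values still sum to 3, so the clause is satisfied. Hence at least a $\gamma/5$ fraction of the unknowns are at distance at least $1/5$ from $\{0,1\}$. Each of these has $|v_i(1-v_i)|\ge4/25$, so we can take $\theta=4\gamma/125$.

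Finally, if there are $N_0$ unknowns, replace each by $N_0$ equal copies to make the total a square. $\square$

The next lemma is the core of the lower bound. We write points of $\mathbb R^{D}\times\mathbb R$ as $(X,Z)$.

**Lemma 3.2** *Fix a rational $\eta>0$. From a circuit $C$ we can compute in polynomial time vectors $q_1,\dots,q_M\in\mathbb Q^{D+1}$ such that $K=\{v : |q_j\cdot v|\le1\ (\forall j)\}$ is bounded and has the following properties:*

*(a) $|Z|\le1+\eta$ on $K$, and $K$ contains a point with $Z=1$;*

*(b) if $C$ is unsatisfiable, then $\|X\|\le\eta$ on $K$;*

*(c) if $C$ has exactly one satisfying assignment, there is a unit vector $e$ such that $(e,1)\in K$ and $\|X-Ze/2\|\le1/2+\eta$ on $K$.*

In case (c), then, $\|X\|$ reaches 1 on the section $Z=1$ but at most about $1/2$ on the section $Z=0$. This ratio will produce the threshold $\kappa=1/2$.

**Proof:** Choose a constant $k$ that is a perfect square and satisfies $1/\sqrt{2\theta k}\le\eta/3$.

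*The tree.* We build a tree of depth $k$ in which every node $h$ has a circuit $C_h$ and a weight $\mu_h$. The root $o$ has $C_o=C$ and $\mu_o=1$. At a node $h$ of depth less than $k$, apply Lemma 3.1 to $C_h$ to get $N_h,B_h,b_h,\pi_h$. For each $i\in\{1,\dots,N_h\}$ and $a\in\{0,1\}$, create a child $hia$ with

$$C_{hia}(\sigma)=C_h(\sigma)\wedge[\pi_h(\sigma)_i=a],\qquad\mu_{hia}=\mu_h/N_h.$$

We call $hi0$ and $hi1$ *partners*. Since $k$ is constant, the construction takes polynomial time.

Call $h$ *live* if $C_h$ is satisfiable and *dead* otherwise. Children of dead nodes are dead. If $C$ has exactly one satisfying assignment, each pair of partner children of a live node contains exactly one live node. In that case the live nodes of each depth have total weight 1.

*The polytope.* Introduce a real variable $u_h$ for each node. At every internal node $h$, impose the homogeneous equations

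$$u_{hi0}+u_{hi1}=u_h\quad(\forall i),\qquad B_h\,(u_{hi1})_{i=1}^{N_h}=u_hb_h. \tag{6}$$

(The first equations are those of the sequence form of a game [16], except that our variables may be negative.) Define $m_h=|u_h|$ at leaves and $m_h=\max_i(m_{hi0}+m_{hi1})$ at internal nodes. By (6) and induction, $|u_h|\le m_h$. Let $U$ be the set of solutions of (6) with $m_o\le1$.

Unrolling the recursion expresses $m_o$ as the maximum of $\sum_{h\in T}|u_h|$ over a family of sets $T$ of $2^k$ leaves. A set $T$ arises by choosing one pair of partners below the root, one pair below each of these two nodes, and so on. There are polynomially many such sets, each with a constant number of sign patterns. So $m_o\le1$ is equivalent to polynomially many inequalities $|\ell(u)|\le1$ with $\ell$ linear.

We need two estimates for $u\in U$. The first is

$$|u_h-u_o/2|\le1/2\qquad\text{for every node } h. \tag{7}$$

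Let $h_1,\dots,h_j$ be the partners of the nonroot nodes on the path from $o$ to $h$. Then $u_o=u_h+\sum_su_{h_s}$, so

$$|2u_h-u_o|\ =\ \Big|u_h-\sum_su_{h_s}\Big|\ \le\ m_h+\sum_sm_{h_s}\ \le\ m_o\ \le\ 1.$$

This proves (7). Together with $|u_o|\le1$, it also shows that $U$ is bounded.

The second estimate is

$$\sum_{h\text{ dead}}\mu_hu_h^2\ \le\ \frac1{2\theta}. \tag{8}$$

At every internal node,

$$m_h^2\ \ge\ \frac1{N_h}\sum_i(m_{hi0}+m_{hi1})^2\ \ge\ \frac1{N_h}\sum_{i,a}m_{hia}^2+\frac2{N_h}\sum_i|u_{hi0}u_{hi1}|.$$

If $h$ is dead, the last term is at least $2\theta u_h^2$. This is clear for $u_h=0$. Otherwise $v_i=u_{hi1}/u_h$ solves $B_hv=b_h$, with $1-v_i=u_{hi0}/u_h$, and Lemma 3.1(c) applies. Now multiply by $\mu_h$ and sum over the internal nodes. The terms $\mu_hm_h^2$ telescope, leaving

$$1\ \ge\ m_o^2\ \ge\ \sum_{h\text{ leaf}}\mu_hu_h^2+2\theta\sum_{h\text{ dead, internal}}\mu_hu_h^2.$$

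As $2\theta\le1$, this proves (8).

*Scaling.* Let $K_0$ be the image of $U$ under the invertible map

$$Z=u_o,\qquad X_h=\sqrt{\mu_h/k}\;u_h\quad(h\ne o).$$

The map is rational, because $k$ and all the $N_h$ are squares. We check the three properties for $K_0$, with room to spare.

For (a), we have $|Z|\le m_o\le1$. To attain $Z=1$, set $u_o=1$ and work downward. At node $h$, put $u_{hi1}=u_hv_i$ and $u_{hi0}=u_h(1-v_i)$, where $v$ is the solution from Lemma 3.1(a). All values are nonnegative, so $m_h=u_h$ throughout, and $u\in U$.

By (8), the coordinates of $X$ at dead nodes form a vector of length at most $\eta/3$. In case (b) all nodes are dead, so $\|X\|\le\eta/3$.

In case (c), let $e_h=\sqrt{\mu_h/k}$ at live nonroot nodes and $e_h=0$ at dead nodes. This is a unit vector. The indicator vector of the live nodes satisfies (6), by Lemma 3.1(b), and has $m_o=1$. Thus $(e,1)\in K_0$. For any point of $K_0$ and any live $h\ne o$, we have $X_h-Ze_h/2=e_h(u_h-u_o/2)$. By (7), these coordinates form a vector of length at most $1/2$. Hence $\|X-Ze/2\|\le1/2+\eta/3$.

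*Removing the equations.* We have $K_0=\{v\in L : |\ell_j(v)|\le1\ (\forall j)\}$ for a rational subspace $L$ and linear functions $\ell_j$. Let $\Pi$ be the orthogonal projection onto $L$, a rational matrix computable in polynomial time. Define $K$ by

$$|\ell_j(\Pi v)|\le1\quad(\forall j),\qquad\|v-\Pi v\|_\infty\le\frac{\eta}{3(D+1)}.$$

After scaling, these inequalities have the required form. The set $K$ contains $K_0$, and each of its points is within distance $\eta/3$ of $K_0$. Such a displacement changes $X$ and $Z$ by at most $\eta/3$ each, and $X-Ze/2$ by at most $\eta/2$. Properties (a)–(c) follow. $\square$

## 4 Hardness of Approximation

**Minimum-Width Annulus (Spike + Mirror).** To turn slabs into annuli, we place a point set far above a mirror and add its reflection.

Let $\nu$ be the last coordinate vector of $\mathbb R^d$, and let the mirror be $H=\nu^\perp$. For a finite set $G$ and a unit vector $a$, write

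$$\mathrm{wd}_a(G)=\max_{p,q\in G}a\cdot(p-q).$$

The minimum of $\mathrm{wd}_a(G)$ over all unit vectors $a$ is $w_S(G)$. Let $w_H(G)$ be its minimum over the unit vectors $a\in H$.

**Lemma 4.1** *Let $G$ be full-dimensional and lie within distance $r$ of the origin, and let $R\ge2r$. If $P$ consists of $G+R\nu$ and its reflection in $H$, then*

$$|w^*(P)-w_S(G)|\le\frac{r^2}{2R},\qquad\frac1{w_S(P)}\le\frac1{w_H(G)}+\frac1R.$$

**Proof:** By symmetry, we need only consider centers $x$ on or below $H$. Write $R\nu-x=ta$ with $\|a\|=1$, so that $t\ge R$. For $q\in G$, the distance from $x$ to $q+R\nu$ is $\|ta+q\|$, and

$$t+a\cdot q\ \le\ \|ta+q\|\ \le\ t+a\cdot q+\frac{r^2}{2t}.$$

So the thinnest annulus centered at $x$ that encloses $G+R\nu$ has width within $r^2/(2R)$ of $\mathrm{wd}_a(G)$. This gives the lower bound on $w^*(P)$.

Conversely, every unit vector $a$ with $a\cdot\nu>0$ arises from a center $x\in H$, and then the same annulus encloses the reflection too. These directions and their opposites are dense, which gives the upper bound.

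For the second inequality, take a unit vector $a=a'+s\nu$ with $a'\in H$. A point of $P$ and its reflection are at least $R$ apart, so $\mathrm{wd}_a(P)\ge|s|R$. The midpoints of these pairs form the projection of $G$ onto $H$, so $\mathrm{wd}_a(P)\ge\|a'\|w_H(G)$. Now use $\|a'\|+|s|\ge1$. $\square$

**Theorem 4.2** *Fix $\kappa>0$ and a constant $f\ge1$. If $\kappa<1/2$, assume $f<1/\sqrt{1-4\kappa^2}$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm, even a randomized one, approximates the value $w^*$ within the factor $f$ on all $\kappa$-round sets of arbitrary dimension.*

**Proof:** Choose a rational $\lambda>0$ such that

$$f<\sqrt{1+\lambda^2}\qquad\text{and}\qquad\frac{\lambda}{2\sqrt{1+\lambda^2}}<\kappa. \tag{9}$$

This is possible. The second condition always holds if $\kappa\ge1/2$, and otherwise it is equivalent to $\sqrt{1+\lambda^2}<1/\sqrt{1-4\kappa^2}$.

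Let $\eta>0$ be a small rational constant. Given a circuit $C$, construct $K$ by Lemma 3.2 and stretch it to

$$K_\lambda=\{(\lambda X,Z) : (X,Z)\in K\}=\{v : |q_j'\cdot v|\le1\ (\forall j)\}.$$

Here $q_j'$ is $q_j$ with its first $D$ coordinates divided by $\lambda$. Let $G=\{\pm q_j'/2\}\subset\mathbb R^{D+1}$. Since $\mathrm{wd}_a(G)=\max_j|q_j'\cdot a|$, we have

$$\frac1{w_S(G)}=\max_{v\in K_\lambda}\|v\|,\qquad\frac1{w_H(G)}=\max_{v\in K_\lambda\cap H}\|v\|.$$

Form $P$ as in Lemma 4.1, using an integer $R\ge\max\{2r,\ r^2/\eta,\ 1/\eta\}$ of polynomial bit length.

*Case 1: $C$ has exactly one satisfying assignment.* By Lemma 3.2(c), $K_\lambda$ contains $(\lambda e,1)$, and all points of $K_\lambda\cap H$ have norm at most $\lambda(1/2+\eta)$. Hence

$$w^*(P)\le\frac1{\sqrt{1+\lambda^2}}+\eta,\qquad\frac1{w_S(P)}\le\frac\lambda2+(1+\lambda)\eta.$$

*Case 2: $C$ is unsatisfiable.* By Lemma 3.2(a) and (b), the largest norm in $K_\lambda$ lies between $1$ and $1+(1+\lambda)\eta$, and all points of $K_\lambda\cap H$ have norm at most $\lambda\eta$. Hence

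$$\frac1{1+(1+\lambda)\eta}-\eta\ \le\ w^*(P)\ \le\ 1+\eta,\qquad\frac1{w_S(P)}\le(1+\lambda)\eta.$$

If $\eta$ is small enough, (9) shows that $P$ is $\kappa$-round in both cases. It also shows that the lower bound on $w^*(P)$ in Case 2 exceeds $f$ times the upper bound in Case 1. A factor-$f$ approximation would thus distinguish the cases, and the Valiant–Vazirani theorem gives $\mathrm{NP}=\mathrm{RP}$. $\square$

> **Remark:** Take $\kappa=1/\sqrt5$. On $\kappa$-round sets, an annulus of width $w$ with $\min\{w,w_S\}\le fw^*$ and $f<\sqrt5$ must have $w\le fw^*$. Since $1/\sqrt{1-4\kappa^2}=\sqrt5$, no polynomial-time replacement for Algorithm 2 improves the constant in Corollary 2.4, unless $\mathrm{NP}=\mathrm{RP}$.

> **Remark:** A weaker bound holds assuming only $\mathrm P\ne\mathrm{NP}$. Suppose $C$ is satisfiable, perhaps in many ways. The nodes whose circuits accept one fixed solution still give a point $(e,1)\in K$ with $\|e\|=1$. At each depth, $\sum\mu_h|u_h|\le\sum\mu_hm_h\le1$, so (7) gives $\sum\mu_hu_h^2\le(1+|u_o|)/2$. Thus $\|X\|\le1/\sqrt2+O(\eta)$ on $K\cap H$. Replacing $\lambda/2$ by $\lambda/\sqrt2$ in the proof above shows that, for $0<\kappa<1/\sqrt2$, every constant factor below $1/\sqrt{1-2\kappa^2}$ is NP-hard under deterministic reductions. We do not know whether Theorem 4.2 itself follows from $\mathrm P\ne\mathrm{NP}$.

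**Chebyshev Center (Spike + LP).** For a nonempty polytope $Q$, let $\mathrm{far}(c)=\max_{v\in Q}\|v-c\|$. Call $c$ an *$f$-approximate Chebyshev center* if $\mathrm{far}(c)\le f\min_{c'}\mathrm{far}(c')$. By the triangle inequality, every point of $Q$ is a 2-approximate center.

Hardness of the optimal *radius* can be shown with centrally symmetric bodies (see [22] for intersections of balls). Such instances say nothing about locating the *center*, which for them is the origin. A one-sided spike does.

**Theorem 4.3** *Fix $0<\varepsilon\le1$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm finds a $(2-\varepsilon)$-approximate Chebyshev center of every polytope given by rational inequalities in arbitrary dimension.*

**Proof:** Apply Lemma 3.2 with $\eta\le\varepsilon/8$. Run the supposed algorithm on the nonempty polytope $Q=\{X : (X,1)\in K\}$, and let $c$ be its output.

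If $C$ is unsatisfiable, then $\max_{X\in Q}c\cdot X\le\eta\|c\|$.

If $C$ has exactly one satisfying assignment, then $e\in Q$ and $\mathrm{far}(e/2)\le1/2+\eta$. Hence

$$\|c-e\|\le(2-\varepsilon)(1/2+\eta)\le1-\varepsilon/4.$$

It follows that $c\ne0$ and $2c\cdot e\ge\|c\|^2+\varepsilon/4\ge\sqrt\varepsilon\,\|c\|$. Thus $\max_{X\in Q}c\cdot X\ge\sqrt\varepsilon\,\|c\|/2>\eta\|c\|$.

One LP now distinguishes the two cases, and the Valiant–Vazirani theorem applies. $\square$

## A Solving the Anchored Program Exactly

Despite its square roots, program (3) has a rational optimal solution. This is why Theorem 2.3 needs no extra error term.

**Lemma A.1** *If $A_0>0$ and $c$ is rational, then (3) has a rational optimal solution, which can be found in polynomial time.*

**Proof:** Let $I$ be the set of feasible values of $\alpha$. It is a closed interval, and it contains 0 (take $\xi=c$). For $\alpha\in I$, let $\phi(\alpha)$ be the least feasible $\beta$. We must minimize

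$$F(\alpha)=\sqrt{\phi(\alpha)}-\sqrt\alpha.$$

The epigraph of $\phi$ is a projection of a rational polyhedron. So $\phi$ is convex and piecewise linear, and its breakpoints, slopes, and intercepts have polynomial bit length, as do the finite endpoints of $I$. Its value and one-sided derivatives at a rational point can be computed by LP. (At a right endpoint of $I$, take the right derivative to be $+\infty$.) By Lemma 2.2(a), $\phi(\alpha)\ge\alpha+A_0$, so $F>0$.

The minimum of $F$ is attained. This is clear if $I$ is bounded. Otherwise the last piece of $\phi$ has slope at least 1. If the slope were 1, then $\beta-\alpha$ would stay bounded along this piece. Lemmas 2.1 and 2.2(a) would then bound $\xi$, and hence $\alpha$, a contradiction. So the slope exceeds 1, and $F(\alpha)\to\infty$.

For $\omega>0$, the difference $F(\alpha)-\omega$ has the sign of the strictly convex function

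$$\psi_\omega(\alpha)=\phi(\alpha)-\alpha-2\omega\sqrt\alpha-\omega^2.$$

Consequently $F$ has a unique minimizer $\alpha^*$. Suppose $\alpha^*$ is interior to a piece $\phi(\alpha)=s\alpha+b$. Then $s=\sqrt{\phi(\alpha^*)/\alpha^*}>1$, which gives $\alpha^*=b/(s^2-s)$. Otherwise $\alpha^*$ is a breakpoint or an endpoint. In every case it is a rational number of polynomial bit length.

We can compare $\alpha^*$ with any rational $\alpha_1>0$. If $\alpha_1\notin I$, then $\alpha^*<\alpha_1$. Otherwise take $\omega=F(\alpha_1)$, so that $\psi_\omega(\alpha_1)=0$. The one-sided derivatives of $\psi_\omega$ at $\alpha_1$ are

$$\phi'_\pm(\alpha_1)-\sqrt{\phi(\alpha_1)/\alpha_1},$$

and their signs can be computed exactly. By convexity, $\alpha^*>\alpha_1$ if the right derivative is negative, $\alpha^*<\alpha_1$ if the left derivative is positive, and $\alpha^*=\alpha_1$ otherwise.

Bisection followed by continued-fraction rounding [15] therefore finds $\alpha^*$ in polynomial time. A final LP supplies $\xi$ and $\beta$. $\square$

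Each width compared by Algorithm 2 is a difference of two square roots of rationals, so these comparisons can also be made exactly, by repeated squaring.
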